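# Pareto-Optimal Learning-Augmented Algorithms for the Bahncard Problem with One-Period Predictions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predictions can lower the cost of an online algorithm, but trusting them weakens its worst-case guarantee. We study this trade-off for the Bahncard problem with any discount factor $\beta\in(0,1)$, when each demand comes with a prediction of the total price over the next validity period. Competitive ratios carry no additive constant. For deterministic algorithms, we determine the entire consistency–robustness frontier. It is given by an explicit finite linear system, which we solve in closed form outside one parameter interval. For randomized algorithms, we determine an arc of the frontier that begins at the optimal prediction-free ratio $e/(e-1+\beta)$. Along the arc, consistency falls below this ratio while robustness stays below the deterministic optimum $2-\beta$. The rest of the randomized frontier remains open.

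## 1. INTRODUCTION

In the Bahncard problem [5], a traveler may pay a fee for a card that multiplies ticket prices by $\beta$ for a fixed period. Trips are revealed one at a time, and the goal is to minimize the total spent on cards and tickets. The problem extends ski rental to purchases that expire, as cloud reservations and subscriptions do. Without predictions, the optimal competitive ratio is $2-\beta$ for deterministic algorithms [5] and $e/(e-1+\beta)$ for randomized ones [5, 7].

Several learning-augmented algorithms are known. Bamas et al. [1] use a predicted purchase schedule for the whole input. With unit prices and a card cost tending to infinity, they obtain robustness $\frac{e^\lambda-\beta}{e^\lambda-1}$ and consistency $\frac{\lambda}{1-\beta+\beta\lambda}$ times as large, for $\lambda\in(0,1]$. Drygala et al. [4] study predictions that must be paid for. Zhao et al. [12] predict only the total price over one validity period, and state that their algorithm PFSUM is $2/(1+\beta)$-consistent and $1/\beta$-robust. Han et al. [6] report gaps in that analysis. In the same model they introduce a confidence parameter $\lambda$, with consistency $\frac{2-\beta+\lambda}{1+\beta\lambda}$ and robustness $\max\{\frac{4\lambda-3\beta\lambda+1}{\lambda+\beta},\frac{\lambda+1-\beta}{\lambda}\}$. Optimal trade-offs are known for ski rental [10, 11], but these works do not establish one for the Bahncard problem.

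We work in the model of [6, 12] and give two algorithms with matching lower bounds. The deterministic algorithm CHAIN attains the whole deterministic frontier, and improves on the theorem of [6] for every $\lambda$. At the consistency of PFSUM, it has the optimal robustness $2/(1+\beta^2)$. The randomized algorithm BLOCK is Pareto-optimal for every $\lambda\in[8/9,1]$. It improves both guarantees of [6] and of [12]. It also improves both guarantees of [1] at the same $\lambda$, although it sees only one period ahead. We do not study how the ratio depends on the size of the prediction error.

## 2. MAIN RESULT

**Problem Formulation.** The input is a finite sequence of demands with distinct times and positive prices. A card costs $C$ and, if bought at time $t$, *covers* the demands in $[t,t+T)$. As usual, an online algorithm buys only at uncovered demands, since any other purchase can be postponed. We scale prices so that the break-even threshold $\gamma=C/(1-\beta)$ equals 1.

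Let $P$ be the total regular price. The *reduced cost* $A$ of an algorithm is its number of cards plus the total price of its uncovered demands. Let $Y$ be the minimum reduced cost. Then
$$\mathrm{ALG}=\beta P+(1-\beta)A,\qquad \mathrm{OPT}=\beta P+(1-\beta)Y .$$

We view a demand as a continuous stream of price, served while time stands still, and let $P,Y,A$ refer to what has been served so far. Our algorithms may buy in mid-stream. Such a purchase is actually made before the ticket is paid, which only lowers the cost. We call price *primary* while $Y$ grows and *excess* while it does not.

**Lemma 1.** *Within a demand, $Y$ first grows at rate 1 and then stays constant; either part may be empty. Demands spanning less than $T$ time carry at most one unit of primary price. When excess is served at time $t$, the demands in $(t-T,t]$ have already contributed exactly one unit of primary price.*

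*Proof.* Let $Y'$ be the value of $Y$ when the demand at $t$ arrives, and $Y''$ its value for the demands up to time $t-T$. One card can cover all demands in $(t-T,t]$, so $Y'\le Y''+1$. An optimal solution either covers the current demand or does not. Hence $Y=\min\{Y'+w,\,Y''+1\}$ after $w$ units of it, and all three claims follow. ∎

**Prediction Model.** With the demand at time $t$, the algorithm receives a prediction of $f(t)$, the total price in $[t,t+T)$. An instance is *exact* if all its predictions are correct. An algorithm is *$c$-consistent* if $\mathrm{ALG}\le c\,\mathrm{OPT}$ on exact instances, and *$R$-robust* if $\mathrm{ALG}\le R\,\mathrm{OPT}$ on all instances. For randomized algorithms, ALG is the expected cost against an oblivious adversary.

**Algorithm Design.** Fleischer's SUM [5] compares past spending with a threshold. The algorithms of [6, 12] also compare the prediction with $\gamma$. All three use the same rule for every card. CHAIN instead lets both thresholds change from one card to the next. (Prediction thresholds above break-even also appear in ski rental [8].)

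For $\kappa,\lambda\in(0,1]$, put
$$c=1+(1-\beta)\kappa,\qquad R=1+\frac{1-\beta}{\lambda},\qquad k=\beta\kappa,\qquad r=\frac\beta\lambda .$$
This range suffices, because deterministic robustness is at least $2-\beta$ and SUM attains $c=R=2-\beta$ [5]. Note that $c+k=1+\kappa$ and $R+r=1+1/\lambda$. The two target ratios hold exactly when the *slacks*
$$D=cY+kP-A,\qquad S=RY+rP-A$$
are nonnegative.

A *plan* is a finite or infinite sequence $(x_i,z_i)_{i\ge1}$ with the following properties. Set $d_1=1$, $D_0=S_0=0$, and
$$d_{i+1}=1+x_i-d_i,\quad D_i=D_{i-1}+cd_i+kz_i-x_i-1,\quad S_i=S_{i-1}+Rd_i+rz_i-x_i-1 .$$
For every $i$ we require:

- **(P1)** $0\le x_i\le d_i\le z_i$;
- **(P2)** $S_{i-1}+x_i/\lambda\ge1$;
- **(P3)** $S_{i-1}+Rd_i-(1-r)z_i\ge1$;
- **(P4)** $D_{i-1}+cd_i-(1-k)z_i\ge0$;
- **(P5)** $D_i\ge0$.

In the worst case, round $i$ will contain price $z_i$ and raise $Y$ by $d_i\in[0,1]$, and the algorithm will pay $x_i$ before it buys. Given an infinite plan, **CHAIN** acts as follows.

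1. *Start-up phase.* Round 1 begins with the input, and round $i>1$ begins when card $i-1$ expires. Serve the first $x_i$ units of the round at the regular price. As soon as more is to be served, subtract the served part of the current demand from the current prediction. If at least $z_i-x_i$ remains, buy card $i$. Otherwise finish the demand and enter the steady phase.
2. *Steady phase.* When an uncovered demand arrives, buy a *leading* card if the prediction is at least $2-k$. The first demand after a leading card expires is an exception. There, buy a *follow-up* card if the prediction is at least 1.
3. *Guard.* Never buy when $S<1$. If $r<1$, buy whenever $S=1$ and uncovered excess is about to be served. Once the guard has overruled a decision, buy only when it requires a purchase.

BLOCK buys fractions of cards, which we call *mass*, and measures progress by the clock $u=Y$. For $\lambda\in[8/9,1]$, put
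$$\varepsilon=1-\lambda,\qquad a=\frac1{e^\lambda-1},\qquad \rho=1+a,\qquad \alpha=\lambda\rho,$$
$$G(x)=\min\{1,a(e^x-1)\},\qquad F(x)=(1-9\varepsilon)G(x)+9\varepsilon\min\{1,x/\lambda\}.$$
The profile $G$ is the continuous form of the ski-rental distribution of [10]. Buying at a rate that grows with the mass held, and rounding with one random threshold, are standard primal-dual devices [1, 2]. See [3] for primal-dual algorithms with expiring permits. The new ingredients are the blocks defined next and the faster profile $F$ for overlapping windows.

A demand at time $t$ is *tight* if it has positive primary price and $[t,t+T)$ contains exactly one unit of primary price. Its *start* is the clock value at its arrival. Lemma 7 shows that exact predictions reveal tightness online.

Split the starts into maximal groups $s_1<\dots<s_n$ with consecutive gaps less than 1. Each group defines a *block* $(s_1,s_n+1]$. Its first *cell* is $(s_1,s_1+1]$, and its cell $j\ge2$ is $(s_{j-1}+1,s_j+1]$. The *target* $h(u)$ is $G(u-s_1)$ in the first cell, $F(u-s_j)$ in cell $j\ge2$, and 0 outside the blocks. **BLOCK** acts as follows.

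1. *Scheduled mass.* In each block, buy so that the cumulative scheduled mass $X(u)$ is $h(u)$ in the first cell, with $X(s_1)=0$. In cell $j\ge2$, let
$$X(u)=\max\{X(s_{j-1})+1,\;X(s_j)+h(u)\}.\tag{1}$$
2. *Reserve mass.* Let $m$ be the reserve mass currently valid. Buy reserve at rate $\min\{m,1-h\}$ per unit of clock, plus $\alpha-1$ outside the blocks. *Charge* the algorithm for all mass bought, and for *rent* $(1-h-m)^+$ per unit of clock.
3. *Fallback.* At the first demand at which the history is no longer a prefix of an exact instance, abandon steps 1 and 2. Buy mass equal to $\rho u$ minus the charge so far. Then buy at rate $a+\min\{1,M\}$ per unit of clock, where $M$ is the total valid mass.
4. *Rounding.* Let $\omega=1/(1-\beta+\beta\alpha)$. With probability $1-\omega$, never buy a card (an option also used in two-slope ski rental [9]). Otherwise draw $U$ uniformly from $(0,1]$, and create a virtual card whenever the total mass reaches a point of $U+\{0,1,\dots\}$. Buy a real card at each uncovered demand at which a virtual card is valid.

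**Theoretical Bound.** Define
$$g_1(d)=1-k-cd,\qquad g_2(d)=\frac{(1-k)(1-\kappa)-kcd}{k(2-k)} .$$

**Theorem 1.** *Let $\kappa,\lambda\in(0,1]$, not both 1, and let $N=\lceil 2/(1/\lambda-\kappa)\rceil$. The following are equivalent.*

*(a) Some deterministic algorithm is $c$-consistent and $R$-robust.*

*(b) There is an infinite plan.*

*(c) There is a plan of length $N$ with $D_N\ge\max\{g_1(d_{N+1}),g_2(d_{N+1})\}$.*

*With any infinite plan, CHAIN is $c$-consistent and $R$-robust.*

Condition (c) is a linear system in $2N$ variables, and Lemma 2 extends any solution explicitly to an infinite plan. In two ranges the system has a closed-form answer.

**Corollary 1.** *For deterministic algorithms:*

*(i) If $\frac2{1+\beta}\le c\le2-\beta$, the optimal robustness at consistency $c$ is $1+\frac{1-\beta}{c-1+\beta}$.*

*(ii) If $\lambda c\le1$, the pair $(c,R)$ is achievable if and only if*
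$$\kappa\ge\lambda(1-k)\quad\text{and}\quad\kappa\ge(1-k)^2+\lambda k(1-k)(1-\kappa).$$

Part (i) gives the frontier for $\lambda\ge\frac{1+\beta^2}{1+\beta}$. It also shows that the optimal $c$ is at most $\frac2{1+\beta}$ for smaller $\lambda$, so part (ii) gives the frontier for $\lambda\le\frac{1+\beta}2$. Between these two values, the frontier is given by Theorem 1(c).

In particular, every $\lambda\in(0,1]$ admits robustness $\frac{\lambda+1-\beta}\lambda$ with consistency at most $\max\{\frac2{1+\beta},1+\lambda-\beta\}\le2-\beta$. The robustness bound of [6] is no smaller, and its consistency bound always exceeds $2-\beta$.

**Theorem 2.** *Let $\Delta=(1-\beta)(1-e^{-\lambda})+\beta\lambda$. For $\lambda\in[8/9,1]$, BLOCK is $\frac\lambda\Delta$-consistent and $\frac{1-\beta+\beta\lambda}\Delta$-robust. Conversely, every $c$-consistent and $R$-robust randomized algorithm satisfies, for all $\lambda\in(0,1]$,*
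$$(1+\beta\lambda)e^{-\lambda}\,c+\bigl(1-(1+\lambda)e^{-\lambda}\bigr)R\ \ge\ 1.\tag{2}$$
*The guarantees of BLOCK meet (2) with equality, so they are Pareto-optimal.*

The consistency $\lambda/\Delta$ is strictly increasing in $\lambda$ and equals $e/(e-1+\beta)$ at $\lambda=1$. The robustness equals $1+(1-\beta)\omega a$. This is less than the robustness $1+(1-\beta)a$ of [1], which in turn is less than $2-\beta$. The ratio of consistency to robustness is the same as in [1]. The table gives rounded values for $\beta=1/2$.

| Algorithm | Type | Consistency | Robustness |
|---|---|---|---|
| Han et al. [6], $\lambda=1/2$ | deterministic | 1.600 | 2.250 |
| PFSUM, as stated in [12] | deterministic | 1.333 | 2.000 |
| CHAIN, $\lambda=5/6$ | deterministic | 1.333 | 1.600 |
| CHAIN, $\lambda=1/2$ | deterministic | 1.281 | 2.000 |
| Karlin et al. [7] | randomized | 1.225 | 1.225 |
| BLOCK, $\lambda=8/9$ | randomized | 1.203 | 1.278 |

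### 2.1 Proof of Theorem 1

We first study plans, then analyze CHAIN, and finally extract a plan from an arbitrary algorithm.

Write $O_i=d_1+\dots+d_i$, $\xi_i=z_i-d_i$ and $\sigma_i=S_{i-1}+d_i/\lambda-1$. The definitions give $\sigma_1=1/\lambda-1$ and
$$\begin{aligned}O_{i+1}&=O_{i-1}+x_i+1,\\ D_i&=D_{i-1}+\kappa d_i+k\xi_i-d_{i+1},\\ \sigma_{i+1}&=\sigma_i+r\xi_i+(1/\lambda-1)d_{i+1}.\end{aligned}\tag{3}$$
Conditions (P2), (P3) and (P4) become, respectively,
$$\lambda\sigma_i\ge1-d_{i+1},\qquad \sigma_i\ge(1-r)\xi_i,\qquad D_{i-1}+\kappa d_i\ge(1-k)\xi_i .\tag{4}$$

**Lemma 2.** *An infinite plan satisfies, for all $n\ge0$,*
$$D_n\ge\max\{g_1(d_{n+1}),g_2(d_{n+1})\}.\tag{5}$$
*In particular, $c\ge(1-k)(2-k)$. Conversely, a plan of length $n$ that satisfies (5) and $S_n-D_n\ge1$ extends to an infinite plan.*

*Proof.* Bounding $z_i$ by (P4) gives
$$D_i\le\frac{D_{i-1}+cd_i}{1-k}-1-x_i .\tag{6}$$
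Since $D_i\ge0$, we get $D_{i-1}\ge g_1(d_i)$. Using $1-\kappa=2-k-c$, one checks that the slope of $g_2$ is at least $-1$ and that
$$\frac{g_2(d)+cd}{1-k}-1=g_2(1-d).\tag{7}$$
Hence $D_i-g_2(d_{i+1})\le\bigl(D_{i-1}-g_2(d_i)\bigr)/(1-k)$. If one of these differences were negative, they would tend to $-\infty$, contradicting (P5). This proves (5). For $n=0$ it gives $g_2(1)\le0$, which is $c\ge(1-k)(2-k)$.

For the converse, let $d=d_{n+1}$, $x_{n+1}=0$ and $z_{n+1}=(D_n+cd)/(1-k)$. The bound $D_n\ge g_1(d)$ gives $z_{n+1}\ge1$, so (P1) holds and $D_{n+1}=z_{n+1}-1\ge0$. Condition (P4) is tight. Conditions (P2) and (P3) follow from $S_n\ge D_n+1$, $R\ge c$ and $r\ge k$.

By (7), $D_{n+1}\ge g_2(1-d)$. The inequality $D_{n+1}\ge g_1(1-d)$ is equivalent to $D_n\ge k(2-k)g_2(d)$. It holds because $D_n\ge\max\{0,g_2(d)\}$ and $k(2-k)\le1$. Finally, $S_i-D_i$ is nondecreasing, so the step can be repeated. ∎

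Since $d_1=1$ and $d_i+d_{i+1}\ge1$, every plan of length $N$ has
$$S_N-D_N\ge(1/\lambda-\kappa)O_N\ge(1/\lambda-\kappa)N/2\ge1 .$$
Thus (b) and (c) are equivalent.

**Lemma 3.** *CHAIN is $R$-robust.*

*Proof.* Primary price raises $S$ at rate at least $1/\lambda\ge1$. The slack falls only at purchases, which leave $S\ge0$, and on uncovered excess when $r<1$.

Consider the first uncovered excess after a purchase, or after the beginning of the input. By Lemma 1, a full unit of primary price has been served in between, so $S\ge1$. The guard then keeps $S\ge1$ until the next purchase. Hence $S\ge0$ always. ∎

In the next two lemmas the instance is exact and the guard is switched off. We show that $S\ge1$ before every purchase and, if $r<1$, throughout all uncovered excess. The guard therefore overrules nothing on exact instances.

Put $E=\min\{D,S-1\}$. A decision not to buy at time $t$ is *safe* if, with no further purchase, $E\ge0$ from that decision through the last demand before $t+T$.

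**Lemma 4.** *The claims about $S$ hold in the start-up phase. If the input ends in this phase, then $D\ge0$ at the end. Otherwise the decision that ends the phase is safe.*

*Proof.* We claim that, when $w$ units have been served since round $i$ began,
$$P\ge z_1+\dots+z_{i-1}+w,\qquad Y\ge O_{i-1}+\min\{w,d_i\},$$
and that $Y\ge O_i$ whenever excess is served. For $i=1$ this follows from Lemma 1.

Let $i>1$. By exactness, round $i-1$ contained at least $z_{i-1}\ge d_{i-1}$ units, so the two bounds hold at $w=0$. Card $i-1$ was bought with $Y\ge O_{i-2}+x_{i-1}$. Excess after its expiry requires a further unit of primary price, and hence $Y\ge O_i$ by (3). So $Y$ grows at rate 1 until it reaches $O_i$, which proves the claim.

Until the next purchase we have $A=\sum_{j<i}(x_j+1)+w$. Therefore
$$D\ge D_{i-1}+c\min\{w,d_i\}-(1-k)w,\qquad S\ge S_{i-1}+R\min\{w,d_i\}-(1-r)w .$$
Both right-hand sides are concave in $w$. By (P2)–(P5), $D\ge0$ for $w\in[0,z_i]$ and $S\ge1$ for $w\in[x_i,z_i]$. During excess the minimum may be replaced by $d_i$, so for $r<1$ condition (P3) gives $S\ge1$ even when $w<x_i$.

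If CHAIN declines to buy at time $t$, then $w$ stays below $z_i$ before $t+T$, so the decision is safe. If it buys, the card covers at least $z_i-x_i$ units, and $D\ge D_i\ge0$ after the last covered demand. ∎

**Lemma 5.** *In the steady phase, every decision not to buy is safe. Moreover, $E\ge0$ before each purchase and after the last demand that the card covers.*

*Proof.* Over any period, $E$ increases by at least the increase of $cY+kP-A$. Apart from purchases, it falls only on uncovered excess. We argue by induction over the decisions, and show in addition that $E\ge1-k$ when a leading card expires.

First consider the first demand after a leading card, at time $t$, where $E\ge1-k$. If $f(t)<1$, not buying loses at most $(1-k)f(t)$ and is safe. If $f(t)\ge1$, the follow-up card ends with $E\ge(1-k)+kf(t)-1\ge0$.

Now consider any other uncovered demand, at time $t$. We have $E\ge0$ on its arrival. We claim that, with no further purchase,
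$$E\ge\min\{0,\;c-(1-k)f(t)\}\quad\text{throughout }[t,t+T).\tag{8}$$
It suffices to check this when excess is served at a time $s$, with $w\le f(t)$ units served since the arrival. There are two cases.

- *The previous demand, at time $t'$, was uncovered.* If $s<t'+T$, safety gives $E\ge0$. Otherwise Lemma 1 shows that $Y$ has risen by at least 1 since the arrival at $t$. So $E\ge c-(1-k)w$.
- *The previous demand was covered by a follow-up card.* Just before that purchase, $E\ge1-k$. Since then, $Y$ has risen by at least 1 (Lemma 1), $P$ by at least $1+w$, and $A$ by $1+w$. Again $E\ge c-(1-k)w$.

Recall that $c\ge(1-k)(2-k)$. If $f(t)<2-k$, then (8) shows that not buying is safe. If $f(t)\ge2-k$, buying adds $f(t)-1$ to the value of $E$ at the end of the window. That value is then at least $\min\{f(t)-1,\ c-1+kf(t)\}\ge1-k$. ∎

Lemmas 3–5 prove the guarantee for CHAIN, so (b) implies (a).

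**Lemma 6.** *Statement (a) implies (b).*

*Proof.* Fix an algorithm as in (a). Let $\delta>0$ be sufficiently small in terms of $\beta,\kappa,\lambda$. We construct $(x_i,z_i)$ adaptively, with $d_i,D_i,S_i$ given by the plan recursions. We maintain (P1) and $D_i\ge-c\delta^2$. By (3), (P1) for the earlier rounds gives $\sigma_i\ge0$.

Let
$$z'=\frac{D_{i-1}+cd_i}{1-k},\qquad z''=d_i+\frac{\sigma_i}{1-r},\qquad z_i=\delta+\min\{z',z''\},$$
where $z''=\infty$ if $r\ge1$. Then $z_i>d_i$, and (P3) and (P4) hold up to an error of $\delta$.

*The input.* Round $i$ consists of demands of total price $z_i$, each of price at most $\delta^22^{-i}$, in an open time slot $I_i$. Take $I_1=(0,T/2)$. We show below that the algorithm must buy during the round. Suppose it does so at time $t$, after paying regular price $w_i$ in the round, and set $x_i=\min\{w_i,d_i\}$. Let $t'$ be the time of the next demand of the round, or the right end of $I_i$ if there is none. Put $I_{i+1}=(t+T,\,t'+T)$.

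Up to and including time $t$, each prediction in round $i$ is the remaining price of the round. Later predictions in the round also include $z_{i+1}$ if the input is to continue. All predictions are therefore exact whenever the input consists of complete rounds.

*The costs.* The card bought at $t$ misses $I_{i+1}$, so each round $j$ adds at least $x_j+1$ to $A$. A card bought at $t'$, however, covers the rest of round $i$ and all of $I_{i+1}$. The optimum $Y_i$ for $i$ rounds thus satisfies $Y_1\le1$ and
$$Y_{i+1}\le1+\min\{Y_i,\;Y_{i-1}+w_i+\delta^22^{-i}\}.$$
By (3) and induction, $Y_i\le O_i+\sum_{j<i}\delta^22^{-j}\le O_i+\delta^2$. The bound persists if more demands are added to $I_i$.

*The algorithm must buy.* Suppose it does not buy in round $i$. If $z'\le z''$, end the input. The instance is exact, but $D\le-(1-k)\delta+c\delta^2<0$.

Otherwise $r<1$, and $S\le1-(1-r)\delta+R\delta^2$ after the round. Keep adding demands of price $\delta^2$ to $I_i$. If the algorithm never buys, $S$ eventually becomes negative. If it buys, stop at once, and then $S\le-(1-r)\delta+(R+r)\delta^2<0$. Each outcome contradicts (a).

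*The remaining conditions.* Ending the input after round $i$ and using consistency gives $D_i\ge-c\delta^2$. If $x_i=d_i$, then (P2) is just $\sigma_i\ge0$. If $x_i=w_i$, end the input right after the demand at $t$. Robustness then gives (P2) up to an error $O(\delta^2)$.

For each fixed $i$, the pair $(x_i,z_i)$ stays bounded as $\delta\to0$. A diagonal subsequence converges coordinatewise, and its limit is an infinite plan. ∎

This completes the proof of Theorem 1.

### 2.2 Proof of Corollary 1

The case $\kappa=\lambda=1$ is attained by SUM. Otherwise we use Theorem 1. By (P2), every plan has $d_2=x_1\ge\lambda$.

*Part (i).* We must show that the largest feasible $\lambda$ is $c-1+\beta=\beta+(1-\beta)\kappa$. If a plan exists and $\lambda>\beta$, then (4) gives $\xi_1\le\frac{1-\lambda}{\lambda-\beta}$. Now $D_1\ge0$ gives
$$\lambda\le\kappa+k\xi_1\le\frac{\kappa\lambda(1-\beta)}{\lambda-\beta},$$
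which is the required upper bound.

Conversely, let $\lambda=\beta+(1-\beta)\kappa$. The assumption on $c$ means that $\kappa\ge1-k$, and it implies $\kappa>1/2$. Choose $d_2=\lambda$, $\xi_1=(1-\kappa)/\kappa$, and
$$d_{i+1}=\max\{\tfrac12,\kappa d_i\},\qquad\xi_i=1-d_{i+1}\qquad(i\ge2).$$
These determine $x_i=d_i+d_{i+1}-1$ and $z_i=d_i+\xi_i$. All $d_i$ lie in $[\frac12,1]$, so (P1) holds. Also $1-\kappa\le\xi_i\le d_i$ for all $i$.

By (3), $D_1=0$, and the later increments of $D_i$ are nonnegative because $\kappa+k\ge1$. This gives (P5), and (P4) follows from (4). For $i=1$, both (P2) and (P3) are tight. If (P2) holds at $i$, then (3) and $1-\lambda=(1-\beta)(1-\kappa)$ give
$$\lambda\sigma_{i+1}\ge1-d_{i+1}+\beta\xi_i+(1-\lambda)d_{i+1}\ge1-\kappa d_{i+1}\ge1-d_{i+2}.$$
So (P2) always holds. For $i\ge2$ it yields $\sigma_i\ge\xi_i$, and hence (P3).

*Part (ii).* By (5), (6) and (P5), an infinite plan has $\frac\kappa{1-k}\ge x_1+\max\{0,g_2(x_1)\}$. The right-hand side is nondecreasing in $x_1$, so
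$$\frac\kappa{1-k}\ge\lambda+\max\{0,g_2(\lambda)\}.\tag{9}$$
Since $\lambda+g_2(\lambda)=\frac{(1-\kappa)(1-k+k\lambda)}{k(2-k)}$, this rearranges to the two stated inequalities.

Conversely, assume (9), and take $x_1=\lambda$ and $z_1=c/(1-k)$. Then $D_1=\frac\kappa{1-k}-\lambda\ge\max\{0,g_2(\lambda)\}$. Also $D_1\ge g_1(\lambda)$, because $\kappa\ge(1-k)^2$. Finally, $\lambda c\le1$ gives
$$R-(1-r)z_1=S_1-D_1=\frac{1/\lambda-\kappa}{1-k}\ge1 .$$
So this is a plan of length 1, and Lemma 2 extends it. ∎

### 2.3 Proof of Theorem 2

The fractional reduced cost is the mass bought plus $\int(1-M)^+\,dP$. We show that it is at most $\alpha Y$ on exact instances and at most $\rho Y$ on all instances. We then round, and finally prove (2).

**Lemma 7.** *On an exact instance, tightness of a demand can be decided on its arrival. The valid scheduled mass is at least $h(u)$ while primary price is served, and at least 1 while excess is served.*

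*Proof.* Let $Y_t$ and $P_t$ be the values at the arrival of the demand at $t$. Consider the last card of an optimal solution for the demands before $t+T$. This shows that the optimum is the minimum of $Y_t+f(t)$ and of the values
$$Y_{t'}+1+\bigl(P_t+f(t)\bigr)-\bigl(P_{t'}+f(t')\bigr)$$
over demand times $t'\in(t-T,t]$. (A last card bought after $t$ does no better than $t'=t$.) All these values are known at time $t$. Subtracting $Y_t$ gives the primary price in $[t,t+T)$.

By induction, (1) defines a nondecreasing function with $X(s_j+1)=X(s_j)+1$. It can be followed online, since $s_j<s_{j-1}+1$. The clock interval $(s_j,s_j+1]$ lies within one validity period. So in cell $j$ the valid scheduled mass is at least $X(u)-X(s_j)\ge h(u)$.

If excess is served at time $t$, then by Lemma 1 the first demand in $(t-T,t]$ with positive primary price is tight. If its start is $s_j$, the clock now reads $s_j+1$. The unit of mass bought on $(s_j,s_j+1]$ is still valid. ∎

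Thus, before the fallback, the charge is an upper bound on the fractional reduced cost.

On $[0,\lambda]$, both $G$ and $F$ are convex and $G(x)\le F(x)\le x/\lambda$. Beyond $\lambda$, both equal 1. Differentiating shows that
$$G(x)+\int_0^x(1-G)=\rho\min\{x,\lambda\}.\tag{10}$$
Define
$$\Psi(w)=\int_{1-w}^1(1-F),\qquad V(x)=1-F(x)+\Psi(1-x).$$
The function $\Psi$ is convex with $\Psi(0)=0$, and hence superadditive. The next lemma is where the range of $\lambda$ matters.

**Lemma 8.** *For $w,x\in[0,1]$: (i) $F(w)+\Psi(w)\le\alpha w$; (ii) $V(x)\ge\alpha\lambda-\rho x$.*

*Proof.* Let $\nu=\alpha-1-\frac\lambda2=\frac\lambda2\coth\frac\lambda2-1$. Its alternating Taylor series gives $\frac{\lambda^2}{12}-\frac{\lambda^4}{720}\le\nu\le\frac{\lambda^2}{12}$.

(i) The function $F(w)+\Psi(w)-\alpha w$ vanishes at 0, is convex on $[0,\lambda]$, and decreases on $[\lambda,1]$. So it suffices to show that $\Psi(\lambda)\le\alpha\lambda-1$. By (10), $\int_0^1(1-F)=\alpha-1-9\varepsilon\nu$. Using $F(x)\le x/\lambda$ on $[0,\varepsilon]$, we obtain
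$$\Psi(\lambda)-(\alpha\lambda-1)\le\varepsilon\Bigl(\alpha-1-9\nu+\frac\varepsilon{2\lambda}\Bigr)=\varepsilon\Bigl(\frac12+\frac{\varepsilon^2}{2\lambda}-8\nu\Bigr).$$
For $\lambda\ge8/9$ we have $8\nu>0.51>\frac12+\frac1{144}\ge\frac12+\frac{\varepsilon^2}{2\lambda}$.

(ii) For $x\ge\lambda$ the right-hand side is at most 0. For $x<\lambda$, put $y=\lambda-x$. By (10) and the definition of $F$,
$$V(x)=\rho y-9\varepsilon\Bigl(\frac{(\alpha-1)y}\lambda-\frac{y^2}{2\lambda}\Bigr)\ge\alpha-\rho x-\frac{9\varepsilon(\alpha-1)^2}{2\lambda}.$$
We have $\frac{\alpha-1}\lambda\le\frac7{12}$, and $\alpha-1\le\alpha/e$ because $\alpha\le\frac e{e-1}$. So the last term is at most $\frac{21}{8e}\alpha\varepsilon\le\alpha\varepsilon$. ∎

**Lemma 9.** *On an exact instance, the charge is at most $\rho u$ at every clock value $u$, and at most $\alpha Y$ at the end.*

*Proof.* Reserve and rent together accrue at rate $\alpha\le\rho$ outside the blocks and at rate $1-h$ inside them. Every block is completed, by the definition of tightness. Consider one block, and shift the clock so that $s_1=0$. Its charge up to $u$ is $K(u)=X(u)+\int_0^u(1-h)$. It suffices to prove that $K(s_j+1)\le\alpha(s_j+1)$ for every $j$, and that $K(u)\le\rho u$.

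*Cell ends.* Let $Q_j=\sum_{i=2}^j\Psi(s_i-s_{i-1})$. By (10),
$$K(s_j+1)=X(s_j)+Q_j+\alpha .\tag{11}$$
We show by induction that $X(s_j)+Q_j\le\alpha s_j$. For $j\ge2$, the point $s_j$ lies in an earlier cell. By (1) and $G\le F$, there is $i<j$ with $X(s_j)\le X(s_i)+F(w)$, where $w=s_j-s_i$.

If $w\le1$, then $Q_j-Q_i\le\Psi(w)$, and Lemma 8(i) completes the step. If $w>1$, use $\Psi(y)\le y\Psi(1)\le(\alpha-1)y$ on each gap. This gives $F(w)+Q_j-Q_i\le1+(\alpha-1)w\le\alpha w$.

*Other points.* In the first cell, $K(u)\le\rho u$ by (10). Let $u$ lie in cell $j\ge2$. If the first term attains the maximum in (1), then $K$ has grown at rate at most 1 since the previous cell end, so $K(u)\le\alpha u$.

Otherwise put $s=s_j$ and $x=u-s$. Then $K(u)=K(s+1)-V(x)$. If $s\ge\lambda$, Lemma 8(ii) and $(\rho-\alpha)\lambda=\alpha\varepsilon$ give
$$K(u)\le\alpha s+\alpha\varepsilon+\rho x\le\rho u .$$

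If $s<\lambda$, then $X(s)=G(s)$ and $Q_j\le\Psi(s)$. Also $s>1-x$, because $u>1$. By (11), $K(u)-\rho u\le\varphi(s)$, where
$$\varphi(y)=G(y)+\Psi(y)+\alpha-V(x)-\rho(y+x).$$
This function is convex on $[1-x,\lambda]$. Lemma 8 gives $\varphi(\lambda)\le0$, and
$$\varphi(1-x)=G(1-x)+F(x)-1+\alpha-\rho\le\frac1\lambda-1-\rho\varepsilon=\frac{\varepsilon(1-\alpha)}\lambda\le0 .$$
Hence $\varphi(s)\le0$. ∎

The reserve ensures that the algorithm can recover from a wrong prediction at any moment. Let $B(x)=(\alpha-1)(e^x-1)$. Then $B\le G$ on $[0,1]$, because $\alpha-1\le a$ and $B(1)\le1$.

**Lemma 10.** *On an exact instance, let the clock interval $(v,v+x]$ belong to demands spanning less than $T$ time. The rent charged on it is at most $\int_0^x(1-B)=\alpha x-B(x)$.*

*Proof.* By Lemma 1, $x\le1$. Let $b$ be the last cell end in the interval, or $b=v$ if there is none. If $b=s_j+1$, every $u\in(v,b]$ lies in a cell of the same block with index at most $j$. So $h(u)\ge G(u-s_j)\ge B(1-(b-u))$.

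We claim that $h+m\ge B(u-b)$ on the rest of the interval. If the rest lies in one cell, this follows from $h(u)\ge G(u-b)$. Otherwise it is a stretch outside the blocks, possibly followed by part of a first cell. Let $Z(u)$ be the mass bought on $(b,u]$. All of it is valid, so $h+m\ge Z$. While $h<1$, the total purchase rate is $\min\{1,h+m\}$ plus either $\alpha-1$ or $a$. Hence $Z'\ge\min\{1,Z\}+\alpha-1$, and $Z\ge B(u-b)$. Once $h=1$ the claim is trivial.

With $y=b-v$, the rent is at most $\int_{1-y}^1(1-B)+\int_0^{x-y}(1-B)$. This is at most $\int_0^x(1-B)$, because $B$ is increasing and $x\le1$. ∎

**Lemma 11.** *On every instance, the fractional reduced cost is at most $\rho Y$.*

*Proof.* Before the fallback, the run coincides with a run on an exact instance, so Lemmas 7, 9 and 10 apply to it. This settles the case of no fallback. It also shows that the fallback's initial purchase is nonnegative.

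That purchase brings the charge to $\rho u$. Afterwards, each unit of primary price costs $a+\min\{1,M\}+(1-M)^+=\rho$. It remains to show that $M\ge1$ on all later excess.

Let such excess be served at time $t$. The window $(t-T,t]$ holds one unit of primary price, of which some amount $x\in[0,1]$ precedes the fallback. Let $Z$ be the mass bought so far in this window. We claim that, when the remaining $1-x$ units begin,
$$Z\ \ge\ (\rho-\alpha)x+B(x)\ \ge\ \rho e^{x-1}-a .\tag{12}$$

The first inequality is trivial for $x=0$. Otherwise let the window begin at clock value $v$. The charge was at most $\rho v$ there, and it equals $\rho(v+x)$ after the initial purchase. Subtracting the rent bound of Lemma 10 gives the first inequality.

For the second, the middle expression minus the right one is concave in $x$, since $e(\alpha-1)\le\frac e{e-1}\le\rho$. At $x=0$ it equals $\rho(e^{-\lambda}-e^{-1})\ge0$. At $x=1$ it equals $\rho+(e-2)\alpha-e=\rho\bigl(e^\varepsilon-1-(e-2)\varepsilon\bigr)\ge0$. This proves (12).

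Over the remaining $1-x$ units, $Z'\ge a+Z$ while $Z<1$. By (12) and $\rho=1+a$, the mass $Z$ reaches 1 before the excess is served. ∎

*Rounding.* In step 4, the expected number of virtual cards equals the total mass. Each demand has a valid virtual card with probability at least $\min\{1,M\}$. Real purchases are at least $T$ apart, so they correspond to distinct virtual cards. Rounding therefore does not increase the expected reduced cost.

Suppose the fractional reduced cost is at most $qY$. Including the option of never buying, and using $1-(1-\beta)\omega=\beta\alpha\omega$, we get
$$\mathrm{ALG}\le\beta P+(1-\beta)\bigl(\omega qY+(1-\omega)P\bigr)=\omega\bigl(\alpha\beta P+q(1-\beta)Y\bigr).$$
Taking $q=\alpha$ gives consistency $\omega\alpha=\lambda/\Delta$. For $q=\rho\ge\alpha$, the ratio to OPT over $P\ge Y$ is largest at $P=Y$. This gives robustness $\omega(\alpha\beta+\rho(1-\beta))=(1-\beta+\beta\lambda)/\Delta$.

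*Lower bound.* Inequality (2) extends the ski-rental bound of [11] to $\beta>0$. We use the classical memoryless stopping distribution. Within a time span shorter than $T$, place $n$ demands of price $\delta=\lambda/n$, followed by one demand of price 1. Give the predictions that are exact for this full sequence. After each of the first $n$ demands, end the input with probability $\delta$.

By backward induction, the expected remaining price at every demand, including that demand, is 1. So a purchase saves in expectation exactly what it costs, and every algorithm has expected cost $\mathbb E[P]=1$.

An input that stops after $j$ demands has $\mathrm{OPT}\le j\delta$. The full input is exact and has $\mathrm{OPT}\le1+\beta\lambda$. Therefore
$$1\le R\sum_{j=1}^nj\delta^2(1-\delta)^{j-1}+c\,(1+\beta\lambda)(1-\delta)^n .$$
Letting $n\to\infty$ gives (2). Equality for BLOCK is the identity
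$$\lambda(1+\beta\lambda)e^{-\lambda}+(1-\beta+\beta\lambda)\bigl(1-(1+\lambda)e^{-\lambda}\bigr)=\Delta .$$
This completes the proof of Theorem 2. ∎
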